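# The optimal regularization of the log-likelihood in low-dose Poisson phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for Poisson phase retrieval commonly shift the logarithm in the likelihood by a parameter $\varepsilon$. We ask how many photons this wastes in comparison with the best possible estimator. For $m$ Gaussian measurements of an object in $\mathbb C^n$, we determine the limit of this number as the total dose grows, with $n$ fixed and a bounded dose per pixel. In the low-dose regime, exact maximum likelihood wastes $n/6$ photons. The optimal shift is $\varepsilon=\tau_n/m$, where $\tau_n$ does not depend on the dose and $\tau_n/n\to(10-\sqrt{70})/3$. It recovers about half of the waste, and no shift recovers all of it. We then construct a loss whose Wirtinger flow, with spectral initialization and a constant step size, attains the minimax risk to second order at low dose.

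## 1 Introduction

The detector in a diffraction experiment counts particles and retains no phase information. An object $x\in\mathbb C^n$ therefore has to be recovered from independent counts
$$y_i\sim\mathrm{Poisson}\big(|a_i^*x|^2\big),\qquad i=1,\dots,m,$$
with known vectors $a_i\in\mathbb C^n$. For radiation-sensitive specimens most counts are zero or one, and a reconstruction should make full use of each photon.

Wirtinger flow [2] is a standard method for such problems. Since the Poisson log-likelihood is singular, Diederichs, Filbir and Römer [1] apply it to the shifted loss
$$\mathcal L_\varepsilon(z)=\sum_{i=1}^m|a_i^*z|^2-y_i\log\big(|a_i^*z|^2+\varepsilon\big).\tag{1}$$
They derive a constant step size from the curvature bound $1+y_i/(8\varepsilon)$. Their experiments show that the error at low dose depends markedly on $\varepsilon$, and they leave its selection open. The same loss is studied in [3, 4], with $\varepsilon$ a known physical background.

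Error bounds for Gaussian measurement vectors were obtained in [5] at high dose and in [6] at low dose. Huang, Li and Needell [7] determined the minimax rate at all doses, up to constant factors. Bayes errors for phase retrieval in proportionally growing dimension are studied in [16], and [8] compares loss functions for linear Poisson problems. These results do not single out a value of $\varepsilon$. In fact, all shifts of order $1/m$ have the same leading risk, including its constant.

We therefore ask a finer question: *how many photons does a loss function waste, compared with the best possible estimator?* This number is a deficiency in the sense of Hodges and Lehmann [9]. For Gaussian measurements in the low-dose regime, we obtain the following answers.

- Exact maximum likelihood wastes $n/6$ photons.
- Among all choices of the shift, the best is $\varepsilon\approx0.544\,n/m$ for large $n$. It wastes about $0.079\,n$ photons.
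- A different smoothing of the logarithm wastes none, and its estimator is computed by Wirtinger flow.

In regular models, bias-corrected maximum likelihood is second-order efficient [10, 11], while this can fail in non-regular ones [12]. Here the failure is caused by the rare arrival of a single photon at an almost dark pixel. We describe its effect by a leave-one-out proximal formula, as in [13]. Our new loss inverts a Moreau envelope, an idea introduced for high-dimensional regression in [14] and extended in [15].

Section 2 defines the statistical benchmark. Section 3 introduces the losses and solves the associated one-photon problem. The risk analysis follows in Section 4, its consequences for the parameter selection in Section 5, and open questions in Section 6.

## 2 Risk and deficiency

Let $n\ge2$ be fixed, and let the $a_i\sim\mathcal{CN}(0,I_n)$ be independent. The mean count per pixel is $\rho=\|x\|^2$, and the dose is $d=m\rho$. **All limits refer to $d\to\infty$ with $\rho$ bounded.** This includes fixed $\rho$ as well as the low-dose regime $\rho\to0$.

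We draw $x$ uniformly from the sphere $\|x\|^2=\rho$ and set
$$R(\hat z)=\mathbb E\sin^2\angle(\hat z,x),\qquad \sin^2\angle(z,x)=1-\frac{|z^*x|^2}{\|z\|^2\|x\|^2},$$
with the value $1$ for $z=0$. This is the squared relative error after optimal adjustment of phase and scale. Let $R^*$ be the infimum of $R$ over all estimators, including those that know $\rho$.

**Lemma 1.** *Let $B$ be the posterior mean of $xx^*/\rho$, with largest eigenvalue $\beta_1$ and a corresponding eigenvector $z_B$. Then $R(z_B)=R^*$, and every estimator satisfies*
$$\mathbb E\big[(2\beta_1-1)_+\sin^2\angle(\hat z,z_B)\big]\le R(\hat z)-R^*\le\mathbb E\sin^2\angle(\hat z,z_B).$$

*Proof.* A unit vector $z$ has posterior risk $1-z^*Bz$. Expand $z$ in an eigenbasis of $B$, and note that all other eigenvalues lie between $0$ and $\min(\beta_1,1-\beta_1)$. The case $z=0$ is immediate. ∎

With uniformly random tie-breaking, $z_B$ is unitarily equivariant and has constant risk. Hence $R^*$ is also the minimax risk on the sphere.

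We will see that $R^*\sim(n-1)/d$. Removing $k$ photons increases the expression $(n-1)/d$ by about $k(n-1)/d^2$. Accordingly, we define the *deficiency*
$$\operatorname{def}(\hat z)=\frac{d^2}{n-1}\big(R(\hat z)-R^*\big).$$

## 3 Regularization as a scalar optimization problem

### 3.1 Admissible losses

We call a concave function $\Lambda\in C^2(0,\infty)$ *admissible* if $P(t)=\Lambda(t)-\log t$ satisfies
$$0\le P(t)\le\log(1+1/t),\qquad -Ct^{-2}\le P'(t)\le0,\qquad|P''(t)|\le Ct^{-3}.$$
Then $0\le t\Lambda'(t)\le1$. We define $\Lambda(0)$ as the limit. For $\tau,\theta\ge0$, not both zero, consider
$$\mathcal L(z)=\sum_{i=1}^m|a_i^*z|^2-y_i\Lambda\Big(\frac{m|a_i^*z|^2}{\tau_i}\Big),\qquad\tau_i=\tau+\theta\|a_i\|^2,\tag{2}$$
where the second term is omitted if $y_i=0$. The choice $\Lambda(t)=\log t$ gives the exact likelihood. The choice $\Lambda(t)=\log(1+t)$, $\theta=0$ gives (1) with $\varepsilon=\tau/m$, up to an additive constant.

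Suppose that the other pixels provide a prediction $w\sim\mathcal{CN}(\omega,1)$ for the rescaled amplitude at one pixel. A photon at that pixel multiplies the density by $|w|^2$, and so moves its mean to
$$p_*(\omega)=\omega+\frac{\omega}{1+|\omega|^2}.\tag{3}$$
The loss instead selects the maximizer $p_c(\omega)$ of
$$\Psi(w)=\Lambda(|w|^2/c)-|w-\omega|^2,$$
for some scale $c>0$. We measure the discrepancy by
$$J_\Lambda(c)=\frac1\pi\int_{\mathbb C}(1+|\omega|^2)\,|p_c(\omega)-p_*(\omega)|^2\,\mathrm d^2\omega .$$

**Lemma 2.** *For $\omega\ne0$, the maximizer $p=p_c(\omega)$ is unique. It is characterized by $(1-k)p=\omega$ with $k=c^{-1}\Lambda'(|p|^2/c)<1$. Moreover, $|p-\omega|\le1$ and*
$$\Psi(w)\le\Psi(p)-\frac{|\omega|}{1+|\omega|}|w-p|^2,\qquad|p-p_*(\omega)|\le\frac{C(1+c)}{(1+|\omega|)^3}.$$

*Proof.* The intermediate value theorem gives a solution $p$ on the ray through $\omega$. Bounding $\Lambda$ by its tangent at $|p|^2/c$ yields
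$$\Psi(w)\le\Psi(p)-(1-k)|w-p|^2.$$
Since $k<1$ and $k|p|^2\le1$, we have $|p|-|\omega|=k|p|\le\min(1,1/|\omega|)$. Thus $1-k=|\omega|/|p|\ge|\omega|/(1+|\omega|)$. Finally,
$$k|p|=|p|^{-1}+O(c|p|^{-3})=|\omega|^{-1}+O\big((1+c)|\omega|^{-3}\big),$$
and comparison with (3) gives the last bound. ∎

### 3.2 The shifted log-likelihood

**Lemma 3.** *For $\Lambda(t)=\log(1+t)$, the function $J_\Lambda$ equals*
$$J(c)=\begin{cases}\dfrac16-\dfrac c3+\dfrac{c^2}3-\dfrac{c^3}{30},&0\le c\le1,\\[2mm] c-\log c-\dfrac23-\dfrac1{6c}-\dfrac1{30c^2},&c\ge1.\end{cases}$$
*For $\Lambda(t)=\log t$, it is identically $J(0)=1/6$. The function $J$ is Lipschitz and strictly convex, with minimum at*
$$c_*=\frac{10-\sqrt{70}}3\approx0.5445,\qquad J(c_*)=\frac{247-28\sqrt{70}}{162}\approx0.0786 .$$

*Proof.* Here $k=1/(|p|^2+c)$, and $c=0$ describes $\Lambda=\log$. Put $\Omega=|\omega|^2$ and $g=k|p|$. As $k$ runs from $0$ to $k_1=\min(1,1/c)$,
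$$\Omega=\frac{(1-k)^2(1-ck)}k,\qquad g^2=k(1-ck),\qquad|\omega|g=(1-k)(1-ck).$$
With respect to $\mathrm d\Omega$, the integrand of $J_\Lambda$ is $g^2+(1-|\omega|g)^2-(1+\Omega)^{-1}$. Its first two terms sum to
$$f(k)=k+(1+c+c^2)k^2-2c(1+c)k^3+c^2k^4.$$
Since $\log(1+\Omega)=-\log k+o(1)$ as $k\to0$, we obtain
$$J_\Lambda(c)=\log k_1+\int_0^{k_1}\Big[f(k)\big(k^{-2}-1-2c+2ck\big)-k^{-1}\Big]\mathrm dk.$$
The integrand is a polynomial, and integration gives the stated formula.

The two branches have the same value and slope at $1$. Their second derivatives, $\frac23-\frac c5$ and $c^{-2}-\frac13c^{-3}-\frac15c^{-4}$, are positive, and $-\frac13\le J'\le1$. On $[0,1]$, the equation $J'=0$ reads $3c^2-20c+10=0$. ∎

### 3.3 A loss matched to the posterior mean

By Lemma 3, no shift reproduces (3). We therefore define
$$\Lambda_*(|w|^2)=\min_{\omega\in\mathbb C}\big\{\log(1+|\omega|^2)+|w-\omega|^2\big\}$$
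and
$$\mathcal L_*(z)=\sum_{i=1}^m|a_i^*z|^2-y_i\Lambda_*\Big(\frac{m|a_i^*z|^2}{\|a_i\|^2}\Big).\tag{4}$$
This is (2) with $\tau=0$ and $\theta=1$.

**Lemma 4.** *The function $\Lambda_*$ is admissible, nonnegative and real analytic on $[0,\infty)$, and $J_{\Lambda_*}(1)=0$. The real Hessian of $w\mapsto\Lambda_*(|w|^2)$ has eigenvalues in $[-\frac27,1]$. Moreover, $\sqrt t\,|(t\Lambda_*'(t))'|$ is bounded.*

*Proof.* The minimized function is strictly convex, and its minimizer satisfies $w=p_*(\omega)$. With $t=|w|^2$ and $U=1+|\omega|^2$, the envelope theorem gives
$$t=(1+U)(1-U^{-2}),\qquad\Lambda_*'(t)=\frac1{1+U},\qquad P'(t)=-\frac1{tU^2}.\tag{5}$$
We have $\mathrm dt/\mathrm dU\ge1$ and $t\le2U$. This proves analyticity, concavity and the bounds on $P'$, $P''$ and $(t\Lambda_*')'$. The function $P$ decreases to $0$, and the choice $\omega=w$ gives $P(t)\le\log(1+1/t)$. Since $(1-\Lambda_*'(t))w=\omega$, Lemma 2 yields $p_1=p_*$.

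The tangential eigenvalue of the Hessian is $2/(1+U)\in(0,1]$. The radial one is $2g'/(1+g')$ at $|\omega|$, where $g(s)=s/(1+s^2)$ satisfies $-\frac18\le g'\le1$. ∎

## 4 Risk analysis of loss functions for phase retrieval

We first show that the scalar problem determines the deficiency. Throughout, $W$ has the Gamma distribution with shape $n+1$ and scale $1$.

**Theorem 5.** *We have $R^*=(n-1+o(1))/d$. If $\Lambda$ is admissible and $\hat z$ is any measurable choice of a global minimizer of (2), then*
$$\operatorname{def}(\hat z)=\rho+n\,\mathbb E\,J_\Lambda\Big(\theta+\frac\tau W\Big)+o(1),$$
*uniformly for bounded $\tau,\theta$. If the minimization is restricted to $\|z\|^2=\rho$, the same formula holds without the summand $\rho$.*

*Proof.* Constants may depend on $n$, on $\Lambda$, and on upper bounds for $\rho,\tau,\theta$. We take $d$ sufficiently large.

**Step 1: coordinates.** Our estimates apply to every minimizer, so we may condition on $x$ and rotate it to $\sqrt\rho\,e_1$. Write $a_i^*=(u_i,b_i^*)$ with $b_i\in\mathbb C^{n-1}$, and put
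$$v_i=\sqrt d\,u_i,\quad\gamma_i=\frac{b_i}{\bar v_i},\quad\sigma_i=1+\|a_i\|,\quad\kappa_i=\frac{\sigma_i}{|v_i|},\quad N=\sum y_i,\quad S=\frac1m\sum a_ia_i^*.$$
Then $y_i$ has conditional mean $\lambda_i=|v_i|^2/m$, the vector $b_i$ is independent of $(u_i,y_i)$, and $\tau_i\le C\sigma_i^2$.

Up to phase, we parametrize
$$z=\sqrt{\rho r}\,e(h),\qquad e(h)=\frac{(1,h/\sqrt d)}{\sqrt{1+\|h\|^2/d}},\qquad r>0,\ h\in\mathbb C^{n-1}.$$
The argument of $\Lambda$ is then $t_i=s|v_i+b_i^*h|^2/\tau_i$, with $s=r/(1+\|h\|^2/d)$. Up to an additive constant, $-\mathcal L$ equals
$$\begin{aligned}\Gamma(r,h)={}&N\log r-d(r-1)S_{11}-r\,q(h)-N\log(1+\|h\|^2/d)\\&+\sum y_i\big[\log|1+\gamma_i^*h|^2+P(t_i)\big].\end{aligned}\tag{6}$$
Here, with $S_\perp$ the lower right block of $S$,
$$q(h)=\frac{2\operatorname{Re}\zeta^*h+h^*(S_\perp-S_{11}I)h}{1+\|h\|^2/d},\qquad\zeta=\sum\lambda_i\gamma_i .$$
The vector $\zeta/\sqrt d$ is the lower left block of $S$. Note that $\Gamma(1,0)\ge0$.

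Let $\ell(h)$ denote $\Gamma(1,h)$ in the case $P=0$. The posterior density of $h$ is proportional to $e^{\ell(h)}(1+\|h\|^2/d)^{-n}$.

**Step 2: moments.** Set $L=d^{1/200}$ and $K=L^{10}$. We write $\sum'$ for sums over $|v_i|>K$, and $\sum''$ for sums over $|v_i|\le K$. We call $N_0=\sum''y_i$ the number of *dark photons*.

For $p\ge1$ we have $\mathbb E[y_i^p\mid a_i]\le C_p\rho|u_i|^2\sigma_i^{2p}$. Integration over $u_i$ therefore gives
$$\mathbb E\sum{}'\frac{y_i^p\sigma_i^k}{|v_i|^j}\le C_{p,k,j}\begin{cases}d^{1-j/2},&0\le j<4,\\ d^{-1}\log d,&j=4,\\ d^{-1}K^{4-j},&j>4.\end{cases}\tag{7}$$
For $j<4$ this also holds for the full sum. In the same way,
$$\mathbb E\sum{}''\big(y_i\log(3+\kappa_i)\big)^p\le\frac{C_pK^4}d,\qquad\mathbb P(N_0\ge2)\le\mathbb EN_0(N_0-1)\le\frac{CK^8}{d^2}.\tag{8}$$

Write $Z=O_*(\alpha)$ if $\|Z\|_{L^p}\le C_p\alpha$ for every finite $p$. Rosenthal's inequality [17] states that independent centered variables satisfy, for $p\ge2$,
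$$\Big\|\sum Z_i\Big\|_{L^p}\le C_p\Big[\Big(\sum\mathbb E|Z_i|^2\Big)^{1/2}+\Big(\sum\mathbb E|Z_i|^p\Big)^{1/p}\Big].$$
By (7), a sum $\sum'$ of independent terms bounded by $Cy_i\kappa_i^j$ thus deviates from its mean by $O_*(1)$ if $j=1$, and by $O_*(K^{-j})$ if $2\le j\le4$. The sums $\sum'y_i\gamma_i^{\otimes j}$ are centered, by the circular symmetry of $b_i$.

Define
$$\xi=\sum{}'y_i\gamma_i-\zeta,\qquad\chi=\frac{N-dS_{11}}{\sqrt d},\qquad Y=\frac1d\sum y_ia_ia_i^*.$$
Conditioning on the $u_i$ gives
$$\mathbb E\,\xi\xi^*=(1+o(1))I,\qquad\mathbb E\,\chi^2\|\zeta\|^2=(n-1)\rho\,\mathbb ES_{11}^2=(n-1)\rho+o(1).\tag{9}$$
Rosenthal's inequality also shows that
$$X=1+\|\xi\|+\sqrt d\,\Big(\|S-I\|+\Big|\frac Nd-1\Big|+\|Y-I-e_1e_1^*\|\Big)+\sum{}'y_i\kappa_i^2+\sum{}''y_i\log(3+\kappa_i)$$
is $O_*(1)$. This variable bounds $|\chi|$, $\|\zeta\|$ and $N_0$.

Call an event *overwhelming* if its complement has probability $O(d^{-p})$ for every $p$. By Markov's inequality, this applies to $X\le L^{1/4}$, and to the event that $\sigma_i\le L$ whenever $y_i\ge1$. Let $G$ be the intersection of these and the finitely many other overwhelming events used below. It is invariant under permutations of the pixels.

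**Step 3: localization.** Fix a small $\delta>0$, and consider the region $\frac12<r<2$, $\|h\|<\delta\sqrt d$. We first exclude its complement. For $0\le\alpha\le1$, let
$$F_\alpha(z)=\frac1d\sum y_i\log\big(|a_i^*z|^2+\alpha\sigma_i^2\big)-z^*Sz.$$
For fixed $\alpha>0$, the value of $\Gamma$ at the point $\sqrt\rho\,z$ is at most $d\,(F_\alpha(z)-F_0(e_1))$.

The continuous functions $\mathbb EF_\alpha$ do not depend on $m$ or $\rho$. As $\alpha\downarrow0$, they decrease to
$$\mathbb E\big[|u_1|^2\log|a_1^*z|^2-|a_1^*z|^2\big].$$
This is maximal exactly when $|a_1^*z|=|u_1|$ almost surely, that is, when $z=e_1$ up to phase. On any fixed ball with the above region removed, compactness therefore gives $\alpha,c_0>0$ with $\mathbb EF_\alpha\le\mathbb EF_0(e_1)-2c_0$.

Each of $F_\alpha(z)$ and $F_0(e_1)$ fluctuates by $O_*(d^{-1/2})$. On an overwhelming event, $F_\alpha$ has a bounded Lipschitz constant on the ball, and $F_\alpha(z)\le C+2\log(1+\|z\|^2)-\|z\|^2/2$ everywhere. A large ball and a finite net now show that, on $G$,
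$$\Gamma\le-c_0d\quad\text{outside the region.}\tag{10}$$

Inside the region, the bracket in (6) is at most $\log(|1+\gamma_i^*h|^2+C\kappa_i^2)$. The dark photons thus contribute at most $CX(1+\|h\|)$. For the others we use
$$\log(|1+\beta|^2+\alpha)\le2\operatorname{Re}\beta-\operatorname{Re}\beta^2+4|\beta|^2\min(1,|\beta|)+4\alpha\qquad(\alpha\ge0).$$
This follows from Taylor's formula if $|\beta|\le\frac12$, and from $\log t\le t-1$ otherwise.

The sum $\sum'y_i\kappa_i^2\min(1,\delta\sqrt d\,\kappa_i)$ has mean at most $C\delta$ and fluctuation $O_*(K^{-2})$. Also $\sum'y_i\gamma_i^{\otimes2}=O_*(K^{-2})$. The remaining terms of (6) satisfy
$$N\log r-d(r-1)S_{11}\le4\chi^2,\qquad|q(h)|\le CX\|h\|,\qquad N\log(1+\|h\|^2/d)\ge\tfrac34\|h\|^2.$$
For small $\delta$ we conclude that, on $G$,
$$\Gamma(r,h)\le CX^2-\tfrac14\|h\|^2\quad\text{inside the region.}\tag{11}$$

By (10) and (11), every point with $\Gamma\ge-L$ has $\|h\|\le L/4$. This applies to the coordinates $(\hat r,\hat h)$ of $\hat z$. Stationarity in $r$ gives
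$$\hat r\,\big(dS_{11}+q(\hat h)\big)=N+\sum y_it_iP'(t_i)=N+O(X),$$
because $|tP'(t)|\le\min(1,C/t)$. Hence
$$\hat r=1+\chi/\sqrt d+O(L^2/d).\tag{12}$$
In the constrained problem, $\hat r=1$ instead.

The bounds (10) and (11) also hold for $\ell$. Each function $\log|1+\gamma_i^*h|^2$ is subharmonic, so its average over the unit ball is nonnegative. By Jensen's inequality, the normalizing integral of the posterior is therefore at least $e^{-CX}$. The prior factor has integral $O(d^{n-1})$, so the posterior mass of $\|h\|>L/4$ is at most $e^{-L}$.

Let $\bar h$ be the posterior mean conditioned on any set between the balls $\|h\|\le L/4$ and $\|h\|\le L$. The diagonal blocks of $B$ are $1+O(L^2/d)$ and $O(L^2/d)$, and its lower left block is $\bar h/\sqrt d+O(L^3d^{-3/2})$. The eigenvector equation gives $\beta_1=1+O(L^2/d)$ and $z_B=e(h_B)$ with
$$h_B=\bar h+O(L^3/d).$$
Since $d\sin^2\angle(e(h),e(h'))=(1+O(L^2/d))\|h-h'\|^2$ on the ball of radius $L$, Lemma 1 yields
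$$(n-1)\operatorname{def}(\hat z)=(1+o(1))\,d\,\mathbb E\big[\|\hat h-h_B\|^2;G\big]+o(1).\tag{13}$$
By (8), the event $N_0\ge2$ contributes $O(L^2K^8/d)=o(1)$.

**Step 4: expansion.** Let $\|h\|\le L$ and $|r-1|\le L/\sqrt d$. Consider a pixel with $y_i\ge1$ and $|v_i|>K$. The derivatives of $w\mapsto P(|w|^2/\tau_i)$ of order $j=1,2$ are bounded by $C\sigma_i^2|w|^{-2-j}$. The argument $\sqrt s\,(v_i+b_i^*h)$ differs from $v_i$ by at most $\min(CL\sigma_i,|v_i|/2)$, and its derivative in $h$ is $b_i^*+O(L\sigma_i/\sqrt d)$. As $d^{-1/2}\le\kappa_i$, it follows that
$$\nabla_hP(t_i)=g_i+O(L\kappa_i^4),$$
where $g_i$ is the gradient at $(r,h)=(1,0)$. This vector is odd in $b_i$ and satisfies $\|g_i\|\le C\kappa_i^3$.

Put
$$\Theta_2=\Big\|\sum{}'y_i\gamma_i^{\otimes2}\Big\|,\qquad\Theta=\Big\|\sum{}'y_i\gamma_i^{\otimes3}\Big\|+\Big\|\sum{}'y_ig_i\Big\|+\sum{}'y_i\kappa_i^4+\frac1d.$$
By (7),
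$$\mathbb E\Theta_2^2\le\frac{C\log d}d,\qquad\mathbb E\Theta^2\le\frac C{dK^2}.\tag{14}$$
Taylor expansion of all terms in (6) other than the dark ones gives, on $G$,
$$\Gamma(r,h)=\mathrm{const}(r)+\sum{}''y_i\Lambda(t_i)+2\operatorname{Re}\big(\xi-(r-1)\zeta\big)^*h-\|h\|^2+Q(h)+T(h).\tag{15}$$
Here $|T|+\|\nabla T\|\le CL^4\Theta$, and
$$Q(h)=-\operatorname{Re}\sum{}'y_i(\gamma_i^*h)^2-(N/d-1)\|h\|^2-h^*(S_\perp-S_{11}I)h.$$
This real quadratic form satisfies $\|Q\|\le\Theta_2+CX/\sqrt d\le\frac14$ on $G$. The same expansion holds for $\ell$, with $r=1$ and $\Lambda=\log$.

**Step 5: no dark photon.** Let $h_0$ maximize $2\operatorname{Re}\xi^*h-\|h\|^2+Q(h)$, so that $h_0=\xi+O(X\|Q\|)$. On the ball of radius $L/2$ about $h_0$, the posterior density is a function symmetric about $h_0$, multiplied by $e^{O(L^4\Theta)}$. Hence
$$h_B=h_0+O(L^5\Theta).$$
Together with (8), (9) and (14), this proves $dR^*\to n-1$.

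Stationarity of $\hat h$ in (15), combined with (12), gives
$$\sqrt d\,(\hat h-h_B)=-\chi\zeta+O\big(L\|Q\|+\sqrt d\,L^5\Theta\big).$$
By (14) and $K=L^{10}$, the error tends to zero in mean square. Moreover, $\chi\zeta=O_*(1)$ and $\mathbb P(N_0=0)\to1$. By (9), the event $N_0=0$ therefore contributes $(n-1)\rho+o(1)$ to (13). In the constrained problem the term $\chi\zeta$ is absent, and the contribution is $o(1)$.

**Step 6: one dark photon.** By symmetry, we place it at the first pixel and multiply by $m$. The variable $v_1$ has density $e^{-|v|^2/d}/(\pi d)$, and $\mathbb P(y_1=1\mid a_1)=\lambda_1e^{-\lambda_1}$. So for $\phi\ge0$,
$$dm\,\mathbb E\big[\phi;\,|v_1|\le K,\ y_1=1\big]=\frac{1+o(1)}\pi\,\mathbb E\int_{|v|\le K}\phi\,|v|^2\,\mathrm d^2v.\tag{16}$$
On the right, $v_1=v$ and $y_1=1$, and the expectation is over $b=b_1$ and the other pixels.

Let $\xi'$ be $\xi$ with the first pixel omitted, and set
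$$V=\|b\|^2,\qquad c=\theta+\frac\tau V,\qquad w=\frac{v+b^*h}{\sqrt V},\qquad\omega=\frac{v+b^*\xi'}{\sqrt V}.$$
Here $\xi'$, $\Theta$ and $\Theta_2$ involve only the other pixels, and $\|\xi-\xi'\|\le d^{-1/2}$ on $G$. Also $0\le\log(\tau_1/(cV))\le K/\sqrt{dV}$. Since $0\le t\Lambda'\le1$, the expansion (15) becomes
$$\Gamma(r,h)=\mathrm{const}(r)+\Lambda(|w|^2/c)-\|h-\xi'\|^2+O(\Delta),\tag{17}$$
where
$$\Delta=L^4\big(\Theta+\Theta_2+d^{-1/2}\big)+K/\sqrt{dV}.$$

The component of $h-\xi'$ along $b/\sqrt V$ is $w-\omega$. Maximality of $\hat h$ and Lemma 2 thus imply
$$\Big\|\hat h-\xi'-\big(p_c(\omega)-\omega\big)\frac b{\sqrt V}\Big\|^2\le C\Delta\big(1+|\omega|^{-1}\big).\tag{18}$$
On the ball of radius $L$, the posterior density is proportional to $|w|^2e^{-\|h-\xi'\|^2+O(\Delta)}$. Without the error term, this density has Gaussian tails uniformly in $\omega$, because $|w|^2\le(1+|\omega|^2)(1+|w-\omega|^2)$. Hence (3) gives
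$$h_B=\xi'+\big(p_*(\omega)-\omega\big)\frac b{\sqrt V}+O\big(L\min(\Delta,1)\big).\tag{19}$$

We have $\int_{|v|\le K}|v|^2(1+|\omega|^{-1})\,\mathrm d^2v\le CK^4(1+\sqrt V)$. By (14) and $\mathbb EV^{-1/2}<\infty$, the squared errors in (18) and (19) contribute $O(L^2K^5d^{-1/2})=o(1)$ to (16).

It remains to integrate $|p_c-p_*|^2$. Changing variables from $v$ to $\omega$ gives
$$\frac1\pi\,\mathbb E\int V\,\big|\sqrt V\omega-b^*\xi'\big|^2\,|p_c(\omega)-p_*(\omega)|^2\,\mathrm d^2\omega,\tag{20}$$
restricted to $G$, to $|v|\le K$, and to the absence of other dark photons. Dropping $G$ costs $O(d\,\mathbb P(G^c))$, since $|p_c-p_*|\le2$. By Lemma 2, the integrand is at most
$$C(1+V)^2(1+\|\xi'\|^2)(1+|\omega|)^{-4}.$$
As $\xi'=O_*(1)$, dominated convergence removes the other two restrictions.

The function $|p_c-p_*|$ is radial, so the mixed term in (20) integrates to zero. As in (9), $\mathbb E[|b^*\xi'|^2\mid b]=(1+o(1))V$. Finally, $V$ has the Gamma distribution with shape $n-1$. Thus (20) equals
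$$\mathbb E\big[V^2J_\Lambda(\theta+\tau/V)\big]+o(1)=n(n-1)\,\mathbb EJ_\Lambda(\theta+\tau/W)+o(1).$$
Inserting this and Step 5 into (13) completes the proof. ∎

To optimize over all shifts, we also have to treat those of larger order than $1/m$.

**Theorem 6.** *If $m\varepsilon\to\infty$ and $\hat z$ minimizes $\mathcal L_\varepsilon$, then $\operatorname{def}(\hat z)\to\infty$.*

*Proof.* We show that $\hat z$ lies near a curve that does not depend on the dark photon, whereas $z_B$ responds to that photon. We work in the setting of Step 6, with $G$ defined for $\Lambda=\log$, with $V\in[1,2]$, and with $v$ in an arbitrary fixed disc. The symbol $o_{\mathbb P}(1)$ refers to the finite measure (16) on this set.

Suppose first that $\hat z$ has a coordinate $\hat h$ in a fixed ball. Up to phase, $\hat z=\alpha f$ with $\alpha>0$ and $f=(1,\hat h/\sqrt d)$. For $\eta=\varepsilon/\alpha^2$ and some scalar $\nu$, stationarity reads
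$$\frac1d\sum y_i\psi_\eta(a_i^*f)\,a_i=\nu Sf,\qquad\psi_\eta(u)=\frac{(1+\eta)u}{|u|^2+\eta}.\tag{21}$$
Stationarity also gives $m\hat z^*S\hat z\le N$, and hence $d\eta\ge m\varepsilon/2\to\infty$. The first pixel therefore contributes $o(d^{-1/2})$ to (21).

The family $\psi_\eta$ extends continuously to $\eta\in[0,\infty]$, and its derivatives of order $j\le2$ are bounded by $C(1+|u|^2)|u|^{-1-j}$. We expand the other terms of (21) at $u_i$. By (7), the quadratic remainder has mean $O(1/d)$.

For $\phi$ integrable with weight $|u_1|^2$, a variance bound and truncation show that $d^{-1}\sum y_i\phi(a_i)\to\mathbb E|u_1|^2\phi(a_1)$ in probability. The convergence is uniform over a compact, continuously parametrized family with an integrable envelope. With $u\sim\mathcal{CN}(0,1)$, put
$$\nu_\eta=\mathbb E\,|u|^2\bar u\psi_\eta(u),\qquad H_\eta=\mathbb E\,\bar u\psi_\eta(u)\ge\mathbb E\min(1,|u|^2)>0.$$
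Gaussian integration by parts gives $\mathbb E|u|^2\partial_u\psi_\eta=\nu_\eta-H_\eta$. The first coordinate of (21) now yields $\nu=\nu_\eta+o_{\mathbb P}(1)$, and the others yield
$$\hat h=\frac{Z_\eta}{H_\eta}+o_{\mathbb P}(1),\qquad Z_\eta=\frac1{\sqrt d}\sum_{i\ge2}\big(y_i\psi_\eta(u_i)-\rho\nu_\eta u_i\big)b_i .$$

The curve $\mathcal C=\{Z_\eta/H_\eta:0\le\eta\le\infty\}$ is independent of the first pixel. From $\partial_\eta\psi_\eta=u(|u|^2-1)/(|u|^2+\eta)^2$ we obtain
$$\|\partial_\eta Z_\eta\|_{L^2}+|\partial_\eta H_\eta|\le C\min(\eta^{-1/2},\eta^{-2}),\qquad\|Z_\eta\|_{L^2}\le C.$$
So $\mathcal C$ has bounded expected length. Choose $C_1\ge1$ such that, with probability at least $\frac12$, both this length and $\|\xi'\|$ are at most $C_1$.

On that event, take the fixed ball above to have radius $C_1+2$. If $\hat z$ has no coordinate in this ball, then $d\sin^2\angle(\hat z,z_B)\ge1-o_{\mathbb P}(1)$ by (19). In either case,
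$$d\sin^2\angle(\hat z,z_B)\ge\min\Big\{1,\operatorname{dist}\Big(\xi'+\frac\omega{1+|\omega|^2}\frac b{\sqrt V},\ \mathcal C\Big)^2\Big\}-o_{\mathbb P}(1).$$

Project $\mathcal C-\xi'$ onto the complex line through $b$. The $\delta$-neighborhood of the projection has area at most $2C_1\delta+\pi\delta^2$. On the annulus $2^j\le|\omega|<2^{j+1}$ with $2^j\ge2C_1$, the map $\omega\mapsto\omega/(1+|\omega|^2)$ is injective, and its Jacobian has modulus comparable to $16^{-j}$. On at least half of the annulus, the distance above is therefore at least $c_14^{-j}$, where $c_1>0$ does not depend on $j$.

This half has weight of order at least $16^j$ in (16). By Lemma 1, each annulus thus adds a fixed positive amount to $\liminf\operatorname{def}(\hat z)$. The disc can contain arbitrarily many annuli, which proves the claim. ∎

The two theorems determine the optimal shift. Define
$$\mathcal D_n(\tau)=n\,\mathbb EJ(\tau/W),\qquad\mathcal D_n(\infty)=\infty.$$

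**Corollary 7.** *Let $\hat z$ minimize $\mathcal L_\varepsilon$, where $\varepsilon\ge0$ and $m\varepsilon\to\tau\in[0,\infty]$. Then*
$$\operatorname{def}(\hat z)-\rho\longrightarrow\mathcal D_n(\tau).$$
*In particular, maximum likelihood has deficiency $\rho+n/6+o(1)$. The function $\mathcal D_n$ has a unique minimizer $\tau_n\in(0,\infty)$, and $nJ(c_*)\le\mathcal D_n(\tau_n)<n/6$. As $n\to\infty$,*
$$\frac{\tau_n}n\to\frac{10-\sqrt{70}}3,\qquad\frac{\mathcal D_n(\tau_n)}n\to\frac{247-28\sqrt{70}}{162}.$$

*Proof.* The limit follows from Theorems 5 and 6 and Lemma 3. The function $\mathcal D_n$ is strictly convex and tends to infinity. Since $\mathbb EW^{-1}=1/n$, we have $\mathcal D_n'(0)=-\frac13$, so its minimizer is positive.

As $n\to\infty$, the ratio $n/W$ tends to $1$ in mean. Since $J$ is Lipschitz, $\mathcal D_n(nc)/n\to J(c)$ locally uniformly. By convexity, the minimizers and the minimal values converge. ∎

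The matched loss removes the remaining deficiency, and it does not require global minimization.

**Theorem 8.** *Let $z_0$ be a leading eigenvector of $\sum y_ia_ia_i^*$ with $\|z_0\|^2=\frac1m\sum y_i$. Let $M$ be the matrix with rows*
$$\sqrt{1+\frac{m\,y_i}{7\|a_i\|^2}}\;a_i^*,$$
*and choose $0<\mu\le\|M\|^{-2}$. Then the Wirtinger flow*
$$z_{k+1}=z_k-\mu\sum_{i=1}^m\Big(1-\frac{m\,y_i}{\|a_i\|^2}\Lambda_*'\Big(\frac{m|a_i^*z_k|^2}{\|a_i\|^2}\Big)\Big)(a_i^*z_k)\,a_i$$
*converges to a stationary point $z_\infty$ of $\mathcal L_*$, and*
$$\operatorname{def}(z_\infty)=\rho+o(1).$$
*In the low-dose regime $\rho\to0$, we thus have $R(z_\infty)=R^*+o(d^{-2})$.*

*Proof.* Let $\nabla$ denote the Wirtinger gradient. Lemma 4 gives
$$\mathcal L_*(z+v)\le\mathcal L_*(z)+2\operatorname{Re}\nabla\mathcal L_*(z)^*v+\|Mv\|^2.$$
Each step therefore decreases the loss by at least
$$\mu\|\nabla\mathcal L_*(z_k)\|^2=\|\nabla\mathcal L_*(z_k)\|\,\|z_{k+1}-z_k\|.$$
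As in [1], the iterates stay in a compact sublevel set within $z_0+\operatorname{span}\{a_i\}$. For a real analytic function, a bounded sequence with this descent property, which stops whenever the value stops decreasing, converges [18, Theorem 3.2]. Since the step size is constant, the limit is stationary.

On $G$, the bound on $Y$ shows that $z_0$ has coordinates with $\|h\|\le CX$ and $|r-1|\le X/\sqrt d$. Since $\Lambda_*\ge0$ and $\tau_i\ge|u_i|^2$, each dark photon contributes at least $-\log(2d)$ to (6). The other terms sum to at least $-CX^3$. Hence $\Gamma\ge-L$ at $z_0$, and by descent also at $z_\infty$.

Apart from (18), the proof of Theorem 5 uses only this inequality and stationarity. To obtain (18), note that now $c=1$ and $t_1=s'|w|^2$, where
$$s'\le2,\qquad|\log s'|\le C\Delta,\qquad\|\nabla_h\log s'\|\le CL/d.$$
By the last bound in Lemma 4, replacing $s'$ by $1$ changes the gradient of $\Lambda_*(t_1)$ by $O(\Delta)$. Thus (17) also holds after differentiation in $h$.

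By Lemma 4, the main term of (17) has real Hessian at most $-I$. The stationary point $\hat h$ is therefore within $C\min(\Delta,L)$ of its maximizer. This gives (18) with right-hand side $CL\Delta$, which is covered by the error estimate in Step 6. The claim follows from $J_{\Lambda_*}(1)=0$. ∎

## 5 Discussion of the parameter selection

Corollary 7 suggests the rule
$$\varepsilon\approx0.544\,\frac nm .$$
It depends only on the oversampling ratio and requires no knowledge of the dose. The table lists the limiting waste per unknown for large $n$, evaluated from Lemma 3. For $m=10n$, the last four columns correspond to the shifts $0.1$, $0.25$, $0.5$ and $1$ tested in [1].

| $m\varepsilon/n$ | $0$ | $0.544$ | $1$ | $2.5$ | $5$ | $10$ |
|---|---|---|---|---|---|---|
| wasted photons per unknown | $0.167$ | $0.079$ | $0.133$ | $0.845$ | $2.69$ | $7.01$ |

A shift that is too small has bounded statistical cost. For large shifts, $\mathcal D_n(\tau)\sim\tau$. The waste is then about $m\varepsilon$, the number of photons that a real background of intensity $\varepsilon$ would contain.

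The matched loss also has the better step size bound. At the optimal shift, the curvature factor of [1] is about $1+0.23\,y_im/n$. The factor in Theorem 8 is about $1+0.14\,y_im/n$. By (5), the additional work per iteration is one scalar cubic equation for each nonzero count.

## 6 Conclusion

We determined the second-order statistical cost of regularizing the Poisson log-likelihood in phase retrieval. A suitable positive shift improves on exact maximum likelihood, and the optimal one has an explicit constant. The loss (4) removes the cost of dark photons altogether.

The theorems concern the direction of the object, Gaussian measurements, and fixed $n$. The limit $n\to\infty$ in Corollary 7 is taken afterwards. The experiments in [1], with about $2$ to $16$ photons per unknown, are therefore not covered quantitatively. Extending the analysis to bounded $d/n$ and to ptychographic measurements remains open.

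## References

1. B. Diederichs, F. Filbir, P. Römer. Wirtinger gradient descent methods for low-dose Poisson phase retrieval. arXiv:2403.18527.
2. E. J. Candès, X. Li, M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. *IEEE Trans. Inf. Theory* 61 (2015).
3. Z. Li, K. Lange, J. A. Fessler. Poisson phase retrieval in very low-count regimes. *IEEE Trans. Comput. Imaging* 8 (2022).
4. B. Gao, R. Gu, S. Ma. Convergence analysis of Wirtinger flow for Poisson phase retrieval. arXiv:2501.06402.
5. Y. Chen, E. J. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. *Comm. Pure Appl. Math.* 70 (2017).
6. S. Dirksen, F. Krahmer, P. Römer, P. Salanevich. Spectral method for low-dose Poisson and Bernoulli phase retrieval. Preprint (2025).
7. G. Huang, S. Li, D. Needell. Stable phase retrieval: optimal rates in Poisson and heavy-tailed models. arXiv:2510.00551.
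8. A. Spitzer, L. Baldassari, V. Debarnot, I. Dokmanić. Gaussian surrogates for Poisson imaging: some theoretical and empirical results. arXiv:2602.17274.
9. J. L. Hodges, E. L. Lehmann. Deficiency. *Ann. Math. Statist.* 41 (1970).
10. B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.* 3 (1975).
11. J. Pfanzagl, W. Wefelmeyer. A third-order optimum property of the maximum likelihood estimator. *J. Multivariate Anal.* 8 (1978).
12. M. Akahira, K. Takeuchi. *Non-Regular Statistical Estimation.* Springer (1995).
13. N. El Karoui, D. Bean, P. J. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110 (2013).
14. D. Bean, P. J. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci. USA* 110 (2013).
15. M. Advani, S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. *NeurIPS* (2016).
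16. A. Maillard, B. Loureiro, F. Krzakala, L. Zdeborová. Phase retrieval in high dimensions: statistical and computational phase transitions. *NeurIPS* (2020).
17. H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8 (1970).
18. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005).
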